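\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\Read}{\textsf{Read}}
\newcommand{\Inc}{\textsf{Increment}}
\newcommand{\op}{\mathit{op}}

\title{A Short Proof that the MultiCounter is\\
Distributionally Linearizable under Oblivious Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MultiCounter is a relaxed concurrent counter that spreads increments over
$n$ atomic counters by the two-choice rule, using reads that may be arbitrarily
out of date. Alistarh, Brown, Kopinsky, Li and Nadiradze proved that, with $n$
threads and an oblivious scheduler, it is distributionally linearizable to a
relaxed counter whose error at any fixed step is $O(n\log^2 n)$, in expectation
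and with high probability.

We give a short proof of this theorem that uses no earlier result on load
balancing. It rests on one drift inequality, for a block of $4n$ increments and
a hyperbolic cosine potential whose center is chosen to minimize it. Under the
same assumptions, the proof gives better bounds: the error of any fixed read is
$O(n)$ in expectation and $O(n\log n)$ with high probability. Both bounds are
tight for this algorithm.
\end{abstract}

\section{Introduction}

Suppose that $n$ threads need to count events together, and that they avoid
contention by keeping $n$ atomic counters in place of one. A thread records an
event by reading two random counters and adding $1$ to the one that looked
smaller. It estimates the total as $n$ times the value of one random counter.
This is the \emph{MultiCounter} of Alistarh, Brown, Kopinsky, Li and
Nadiradze~\cite{ABKLN}. Their main theorem says that, if the schedule is fixed
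in advance, the estimate at any given step is within $O(n\log^2 n)$ of the
truth, in expectation and with high probability, however long the execution has
run.

Without concurrency, this is the two-choice allocation process~\cite{ABKU}. A
proof for concurrent executions has to deal with three difficulties.
\begin{itemize}
\item Even in the sequential process, one must show that the heaviest and the
lightest counters are both pulled towards the rest. In~\cite{ABKLN} this is
imported as a drift inequality of Peres, Talwar and Wieder~\cite{PTW}, which is
proved by a case analysis of the sorted load vector.
\item Two counters may change order after a thread has read them.
In~\cite{ABKLN} the damage is bounded through the largest number of recent
samples of any counter. This maximum is correlated with the potential, so it
needs several lemmas of its own, and it costs a logarithmic factor.
\item A thread may be suspended for any length of time, so some decisions are
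based on useless information.
\end{itemize}

\paragraph{Contribution.}
We handle all three difficulties in one calculation, Lemma~\ref{lem:drift}.
With a short induction and Markov's inequality, it replaces the ten lemmas of
the analysis in~\cite{ABKLN}, and also the inequality imported from~\cite{PTW}.
For $n$ counters, at most $n$ threads and an oblivious scheduler, we obtain the
following at every fixed step.
\begin{itemize}
\item The error of a read has expectation $O(n)$ and an exponential tail.
\item The largest error that a read could make, over all $n$ counters, is
$O(n\log n)$ in expectation and with high probability.
\end{itemize}
This implies the main theorem of~\cite{ABKLN}.\footnote{We compare with the
version of~\cite{ABKLN} whose Theorem~6.1 has $n$ threads and $n$ counters.
Another version states an $O(m\log m)$ bound for $n$ threads and $m\ge Cn$
counters, where $C$ is a large constant. Our theorem implies that statement
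too, since it allows fewer threads than counters.}

\paragraph{Techniques.}
We use the potential $\sum_i\cosh(\alpha(x_i-c))$ of~\cite{PTW}, where $x_i$ is
the value of counter $i$. The center $c$ is usually the mean of the $x_i$. We
take instead the $c$ that \emph{minimizes} the potential. The slopes
$s_i=\sinh(\alpha(x_i-c))$ then sum to zero. Hence the smaller of two random
slopes has expectation $-D/2$ and the larger has expectation $D/2$, where $D$
is their mean absolute difference. To first order, a wrong choice cancels just
one right choice. Moreover, the triangle inequality shows that $D$ is at least
the average of the $|s_i|$, and this takes the place of the case analysis.

We then look at $4n$ consecutive updates at once. At most $n$ of them come from
operations that began before the block, and we allow all of those to choose
wrongly. The others read a counter $i$ at most $h_i$ above its value at the
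start of the block, where $h_i$ is the number of times the block samples $i$.
We charge this error to counter $i$ alone. Since $h_i$ is binomial with mean
$8$ and independent of the starting state, the total charge is of second order
in $\alpha$, and a constant $\alpha$ suffices.

\section{Related Work}

\paragraph{Randomized Load Balancing.}
The two-choice process was analyzed by Azar, Broder, Karlin and
Upfal~\cite{ABKU}, and for unboundedly many balls by Berenbrink, Czumaj, Steger
and V\"ocking~\cite{BCSV}. The analysis by a hyperbolic cosine potential is due
to Peres, Talwar and Wieder~\cite{PTW}, and was sharpened by Los and
Sauerwald~\cite{LSdrift}. Both works center the potential at the mean and sort
the bins. Our potential equals the geometric mean of
$\sum_i e^{\alpha x_i}$ and $\sum_i e^{-\alpha x_i}$, so its logarithm is, up
to scaling, the familiar soft-max approximation of $\max_i x_i-\min_i x_i$.
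Obtaining a contraction from $|\sinh y|\ge\cosh y-1$ is also a standard step;
see~\cite{Oke} for a recent use in graphical allocation.

For outdated information, Berenbrink et al.~\cite{BCEFN} proved an $O(\log n)$
gap when balls arrive in batches of size $n$. Los and Sauerwald~\cite{LSbatch}
simplified and extended this result by estimating the change in potential over
a whole batch, and our blocks play the same role as their batches.
Nadiradze~\cite{Nad} proved an $O(g\log(ng))$ gap when comparisons between
loads at distance at most $g$ are reversed. Los and Sauerwald~\cite{LSnoise}
improved this to $O(g+\log n)$, and suggested that their bounds could lead to a
tighter analysis of the MultiCounter. They also showed that, if all information
is at most $n$ steps old, the maximum load is $O(\log n/\log\log n)$ above the
mean with high probability. These results assume a bound on every delay or on
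every comparison error, which an asynchronous schedule does not provide.

\paragraph{Relaxed Data Structures.}
The closest work is~\cite{ABKLN}. We take from it the algorithm, the model and
the correctness condition. We also take two ideas from its proof: a window of
$O(n)$ updates contains at most one exceptional operation per thread, and the
number of times a counter is sampled bounds how far it moves. Our changes are
the minimizing center, and the use of the individual sample counts within a
single block estimate. The same paper also treats MultiQueues~\cite{MQ}, whose
sequential behavior is analyzed in~\cite{AKLN,WW}. We consider only the
counter.

\section{System Model}

\paragraph{Asynchronous Shared Memory.}
There are $n\ge2$ shared counters, initially zero, and at most $n$ threads. In
one step, a thread atomically reads a counter or atomically increments it. Each
thread executes one operation at a time, and an operation completes with its
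last shared-memory step.

\paragraph{The Oblivious Adversarial Scheduler.}
A \emph{schedule} specifies the operations that each thread invokes and the
interleaving of their steps. The adversary fixes it before any coin is flipped.
It may be infinite, and it may suspend a thread for arbitrarily long, or
forever.

\paragraph{With High Probability.}
This means with probability at least $1-n^{-r}$, for any chosen constant
$r\ge1$. The constants in the corresponding bound may depend on $r$.

\section{The MultiCounter Algorithm}

\paragraph{Description.}
The algorithm of~\cite{ABKLN} has two methods. All samples below are
independent and uniform in $\{1,\dots,n\}$.
\begin{itemize}
\item \Read: sample $i$, read counter $i$, and return $n$ times its value.
\item \Inc: sample $i$ and $j$. Read counter $i$, and then read counter $j$.
Finally, increment the one whose read returned the smaller value.
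\end{itemize}
We call the last step of an \Inc\ its \emph{update}. Ties may be broken by any
rule that uses only the thread's local information. Other threads may take any
number of steps between the three steps of an \Inc.

\section{Distributional Linearizability}

We recall the correctness condition of~\cite{ABKLN}, specialized to counters.
A \emph{randomized relaxed counter} $R$ is a sequential process with states
$t=0,1,2,\dots$. An \Inc\ moves from $t$ to $t+1$ at cost zero. A \Read\ in
state $t$ keeps the state, returns a value $v$ drawn from a distribution
$\mathcal P_t$, and has cost $|v-t|$.

\begin{definition}
An implementation is \emph{distributionally linearizable} to $R$ under a
schedule $\sigma$ if, in every execution under $\sigma$, its completed
operations can be mapped to the transitions of a path of $R$, with the same
outputs, so that non-overlapping operations keep their order.
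\end{definition}

As in~\cite{ABKLN}, the cost distributions may depend on $\sigma$, and the task
is to bound them uniformly in $\sigma$ and $t$. In our mapping, the output of a
\Read\ placed in state $t$ will have distribution exactly $\mathcal P_t$. The
guarantee concerns each operation separately; it does not say that different
reads in a concurrent execution are independent.

\section{Analysis of the MultiCounter}

Let $x(t)=(x_1(t),\dots,x_n(t))$ be the counter values after $t$ updates. Here
and below, $t$ does not exceed the number of updates in the schedule. The rest
of this section proves the following result.

\begin{theorem}\label{thm:main}
Consider the MultiCounter with $n$ counters and at most $n$ threads, under any
schedule fixed by an oblivious adversary. It is distributionally linearizable
to a randomized relaxed counter in which, for every $t$, the value $V_t$
returned after $t$ increments satisfies
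\begin{equation}\label{eq:main}
 \E\left[\exp\left(\frac{|V_t-t|}{400\,n}\right)\right]\le4 .
\end{equation}
In particular, $\E|V_t-t|\le400\,n\ln4$. Furthermore, the largest possible
error $M_t=\max_i|n\,x_i(t)-t|$ satisfies, for every $r>0$,
\[
 \E[M_t]\le400\,n\ln(4n)
 \qquad\text{and}\qquad
 \Pr\bigl[M_t\ge400\,n\ln(4n^{r+1})\bigr]\le n^{-r}.
\]
\end{theorem}

\subsection{Modeling the Concurrent Process}

\Read\ operations, and \Inc\ operations that never reach their update, do not
change the counters. Number the remaining operations $\op_1,\op_2,\dots$ in the
order of their updates. The \emph{block after $t$} consists of
$\op_{t+1},\dots,\op_{t+4n}$. An operation in this block is \emph{good} if both
of its reads come after the $t$-th update, and \emph{bad} otherwise. For $t=0$,
all are good. The numbering and the labels depend only on the schedule.

We need just two facts about the model.
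\begin{enumerate}
\item[(F1)] \emph{Given $x(t)$, the $8n$ samples of the block after $t$ are
independent and uniform.} Until an operation updates, its samples only
determine which counters it reads, so they have no effect on $x(t)$.
\item[(F2)] \emph{At most $n$ operations in a block are bad.} Every bad
operation is in progress at the moment of the $t$-th update, and each thread
has at most one operation in progress.
\end{enumerate}

\subsection{Notation and Background}

Set $\alpha=1/200$, and define
\[
 W_c(x)=\sum_{i=1}^n\cosh\bigl(\alpha(x_i-c)\bigr),
 \qquad
 \Gamma(t)=\min_{c\in\mathbb R}W_c(x(t)).
\]
The minimum is attained, since $W_c(x)$ is continuous in $c$ and tends to
infinity with $|c|$.

Let $H$ be binomial with $8n$ trials and success probability $1/n$. Its moment
generating function and the derivative of that function, together with
$e^\alpha-1\le9\alpha/8$, give
\begin{align}
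 \E[e^{\alpha H}]
 &=\Bigl(1+\frac{e^\alpha-1}{n}\Bigr)^{8n}\le e^{9\alpha}<2,
 \label{eq:mgf}\\
 \E[H(e^{\alpha H}-1)]
 &=8e^\alpha\Bigl(1+\frac{e^\alpha-1}{n}\Bigr)^{8n-1}-8
 \le8(e^{10\alpha}-1)<\frac12.
 \label{eq:mgf2}
\end{align}

\subsection{Main Argument}

\begin{lemma}\label{lem:drift}
If the schedule has at least $t+4n$ updates, then
\[
 \E[\Gamma(t+4n)\mid x(t)]\le\Bigl(1-\frac\alpha2\Bigr)\Gamma(t)+\alpha n .
\]
\end{lemma}

\begin{proof}
Condition on $x=x(t)$ throughout. Let $c$ minimize $W_c(x)$, and keep this $c$
fixed during the block after $t$. Let $h_i$ be the number of times $i$ occurs
among the $8n$ samples of the block. By (F1), $h_i$ is distributed as $H$. Put
\[
 y_i=\alpha(x_i-c),\qquad s_i=\sinh y_i,\qquad
 d_i=\sinh(y_i+\alpha h_i)-s_i\ge0 .
\]
The derivative of $W_c(x)$ in $c$ vanishes at the minimum, so $\sum_i s_i=0$.

\medskip\noindent\emph{One operation.}
From update $t$ through update $t+4n$, each counter $i$ stays in the interval
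$[x_i,x_i+h_i]$. Consider an operation of the block that increments counter
$k$, and let $\ell$ be its other sample, where possibly $\ell=k$. Since
$\cosh'=\sinh$ is increasing, the update changes $W_c$ by at most
$\alpha\sinh(y_k+\alpha h_k)=\alpha(s_k+d_k)$.

If the operation is good, it read at least $x_k$ from counter $k$ and at most
$x_\ell+h_\ell$ from counter $\ell$. It chose $k$, so $x_k\le x_\ell+h_\ell$,
which means $s_k\le s_\ell+d_\ell$. Therefore
\[
 s_k+d_k\le d_k+d_\ell+
 \begin{cases}
  \min(s_k,s_\ell)&\text{if the operation is good,}\\
  \max(s_k,s_\ell)&\text{if it is bad,}
 \end{cases}
\]
where the second case is trivial. The right side is symmetric in the two
samples, so we no longer need to know which was chosen.

Write $(I_u,J_u)$ for the samples of $\op_u$, and sum over the block. Each
$d_i$ appears $h_i$ times, and $\Gamma(t+4n)\le W_c(x(t+4n))$. Thus, in every
execution,
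\begin{equation}\label{eq:block}
 \frac{\Gamma(t+4n)-\Gamma(t)}{\alpha}\le
 \sum_{u\text{ good}}\min(s_{I_u},s_{J_u})
 +\sum_{u\text{ bad}}\max(s_{I_u},s_{J_u})
 +\sum_{i=1}^n h_id_i .
\end{equation}

\noindent\emph{The first two sums.}
Let $I,J$ be independent uniform indices, and let $D=\E|s_I-s_J|$. The minimum
and maximum of $s_I,s_J$ are $\frac12(s_I+s_J)\mp\frac12|s_I-s_J|$. As the
$s_i$ sum to zero, their expectations are $-D/2$ and $D/2$. By (F1) and (F2),
the first two sums in~\eqref{eq:block} have total expectation at most
$-3nD/2+nD/2=-nD$. Using $\sum_j s_j=0$ again, and then
$|\sinh y|\ge\cosh y-1$, we get
\[
 nD=\frac1n\sum_i\sum_j|s_i-s_j|
 \ge\frac1n\sum_i\Bigl|\sum_j(s_i-s_j)\Bigr|
 =\sum_i|s_i|\ge\Gamma(t)-n .
\]

\noindent\emph{The last sum.}
By the addition formula and $\sinh y_i\le\cosh y_i$,
\[
 d_i=(\cosh(\alpha h_i)-1)\sinh y_i+\sinh(\alpha h_i)\cosh y_i
 \le(e^{\alpha h_i}-1)\cosh y_i .
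\]
By~\eqref{eq:mgf2}, the last sum in~\eqref{eq:block} has expectation at most
$\frac12\sum_i\cosh y_i=\Gamma(t)/2$.

\medskip
Altogether, the right side of~\eqref{eq:block} has expectation at most
$n-\Gamma(t)/2$, which is the claim.
\end{proof}

\paragraph{Endgame.}
It remains to iterate this inequality and to translate the result into a bound
on the outputs.

\begin{lemma}\label{lem:bound}
For every $t$, we have $\E[\Gamma(t)]\le2n$.
\end{lemma}

\begin{proof}
If $t<4n$, then $x_i(t)$ is at most the number of occurrences of $i$ among the
$2t<8n$ samples of $\op_1,\dots,\op_t$. Taking $c=0$ and using~\eqref{eq:mgf}
gives $\E[\Gamma(t)]\le\sum_i\E[e^{\alpha x_i(t)}]\le2n$. If the bound holds at
$t$, then Lemma~\ref{lem:drift} gives
$\E[\Gamma(t+4n)]\le(1-\alpha/2)\,2n+\alpha n=2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the completed operations by their last shared-memory steps. This respects
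the order of non-overlapping operations. The number $t$ of increments that
precede a given \Read\ is fixed by the schedule, and that \Read\ returns
$V_t=n\,x_I(t)$, where $I$ is uniform and independent of $x(t)$. Let $R$ be the
relaxed counter whose $\mathcal P_t$ is the distribution of $V_t$. Our ordering
maps every execution to a path of $R$ with the same outputs, as required.

To bound the costs, let $c$ attain the minimum in $\Gamma(t)$. Put
$y_i=\alpha(x_i(t)-c)$, and let $\bar y=\alpha(t/n-c)$ be the average of the
$y_i$. Then
\[
 \exp\left(\frac{|n\,x_i(t)-t|}{400\,n}\right)=e^{|y_i-\bar y|/2}
 \le\frac{e^{|y_i|}+e^{|\bar y|}}{2}\le\cosh y_i+\cosh\bar y .
\]
By convexity, $n\cosh\bar y\le\sum_i\cosh y_i=\Gamma(t)$. Summing over $i$ and
applying Lemma~\ref{lem:bound} yields
\[
 \E\left[\sum_{i=1}^n\exp\left(\frac{|n\,x_i(t)-t|}{400\,n}\right)\right]
 \le2\E[\Gamma(t)]\le4n .
\]
Dividing by $n$ gives~\eqref{eq:main}. Keeping only the largest term gives
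$\E[e^{M_t/(400n)}]\le4n$. The two expectation bounds now follow from Jensen's
inequality, and the tail bound from Markov's inequality.
\end{proof}

\paragraph{Tightness.}
Run $t$ increments one after another, and then one \Read. With probability
$(1-1/n)^{2t}\ge16^{-t/n}$, the \Read\ picks a counter that was never sampled,
and its error is $t$. For $t=n$, the expected error is therefore at least
$n/16$. For $t=\lfloor(n\ln n)/6\rfloor$, the error is $\Omega(n\log n)$ with
probability at least $n^{-1/2}$. So the $O(n)$ expectation bound and the
$O(n\log n)$ high-probability bound are both optimal for this algorithm, up to
constants.

\section{Conclusions and Future Work}

With no more threads than counters and an oblivious scheduler, the accuracy of
the MultiCounter follows from one estimate over a block of updates. The only
properties of the scheduler that enter this estimate are (F1) and (F2). We have
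not optimized the constant $400$. It would be interesting to see whether the
same argument also simplifies the concurrent analysis of MultiQueues
in~\cite{ABKLN}, and improves its rank bounds.

\end{document}
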